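# On Attainable Sample Complexity Bounds for Exact Ranking from Noisy Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider recovering the exact ranking of $n$ items, with probability $1-\delta$, from adaptively chosen noisy pairwise comparisons with unknown gaps. Let $d_1\le\dots\le d_n$ be the gaps of the items, capped at $1/4$. Ren, Liu, and Shroff proved the upper bound $O(\sum_k d_k^{-2}(\log\log d_k^{-1}+\log(n/\delta)))$. We go beyond it in three ways. (i) Under strong stochastic transitivity (SST) and for $\delta\le 1/12$, we characterize the attainable bounds among all *regular* functions of the gaps, meaning those that change by a bounded factor when the gaps change by factors of at most two. Up to constants, such a function is attainable if and only if it dominates $\sum_k d_k^{-2}\log(k/\delta)$ and satisfies a family of Kraft inequalities. (ii) Under SST, we give an explicit bound in which the iterated logarithm is paid once, and only for a jump between consecutive gaps. (iii) Under weak stochastic transitivity alone, our algorithm uses $O(\sum_k d_k^{-2}\log(k/\delta)+d_1^{-2}\log\log d_1^{-1})$ comparisons in expectation. As $\delta\to0$, its leading constant is optimal among algorithms that are correct on all such instances.

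## 1 Introduction

### 1.1 Background and motivation

Ordering items from unreliable comparisons is a basic task in crowdsourcing, search, and recommendation. In active ranking, the learner chooses each comparison after seeing the earlier outcomes, so it can spend its effort on the items that are hard to separate. It does not know in advance which items these are, or how hard they are.

Ren, Liu, and Shroff [12] showed that their algorithm Iterative-Insertion-Ranking (IIR) finds the exact ranking with probability $1-\delta$ after

$$O\Big(\sum_{i\in[n]}\Delta_i^{-2}\big(\log\log\Delta_i^{-1}+\log(n/\delta)\big)\Big)\tag{1}$$

comparisons, where $\Delta_i$ is the gap of item $i$. Every item in Eq. (1) pays for a union bound over all items, and again for the search for its own gap. We show that both charges can be reduced.

The second charge raises a further question. It cannot be removed on all instances, yet it can be removed on any one chosen instance. Hence no single formula is the best bound. We therefore ask for a description of *all* the bounds that an algorithm can have.

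### 1.2 Models and problem statement

There are $n\ge2$ items. A comparison of $i$ and $j$ returns $i$ with probability $p_{i,j}=1-p_{j,i}$.

*Assumptions.* An instance satisfies the three assumptions of [12]. **A1)** Comparisons are independent. **A2)** There is an unknown true ranking $r_1\succ\dots\succ r_n$. **A3)** $i\succ j$ if and only if $p_{i,j}>1/2$ (weak stochastic transitivity).

Put $\Delta_{i,j}=|p_{i,j}-1/2|$, $\Delta_i=\min_{j\ne i}\Delta_{i,j}$, and $g_l=\Delta_{r_l,r_{l+1}}$. An instance satisfies SST if $i\succ j\succ k$ implies $\Delta_{i,k}\ge\max\{\Delta_{i,j},\Delta_{j,k}\}$. In that case $\Delta_i$ is attained at a neighbor of $i$ in the true ranking. An instance satisfies the stochastic triangle inequality (STI) if $i\succ j\succ k$ implies $\Delta_{i,k}\le\Delta_{i,j}+\Delta_{j,k}$.

An algorithm is *$\delta$-correct* if, on every instance, it stops with the true ranking with probability at least $1-\delta$. We write $N$ for its number of comparisons, $\mathrm{kl}$ for the Bernoulli relative entropy, and $\ell(x)=\log(e+\log x)$ for $x\ge1$. Logarithms are natural and hidden constants are absolute.

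**Definition 1 (Profile).** The profile $\mathbf d$ of an instance lists the numbers $\min\{\Delta_i,1/4\}$ in increasing order. It belongs to
$$\mathcal D=\{\mathbf d:\ 0<d_1=d_2\le d_3\le\dots\le d_n\le1/4\}.$$

Every $\mathbf d\in\mathcal D$ is the profile of the *canonical instance* $\mathcal I(\mathbf d)$, given by $p_{i,j}=1/2+d_j$ for $i<j$. This instance satisfies SST and STI. We define

$$\Psi_\delta(\mathbf d)=\sum_{k=1}^n d_k^{-2}\log\frac k\delta,\qquad T^*=\sum_{l=1}^{n-1}\frac1{\mathrm{kl}(1/2+g_l,\,1/2)}.$$

**Definition 2 (Regular functions).** A function $F:\mathcal D\to(0,\infty)$ is $\rho$-regular if $F(\mathbf d')\le\rho F(\mathbf d)$ whenever $1/2\le d_k'/d_k\le2$ for all $k$.

Both $\Psi_\delta$ and the bound in Eq. (1) are regular with absolute constants.

**Definition 3 (Kraft condition).** For $2\le k\le n$, call $\tau=(d_{k+1},\dots,d_n)$ a *tail*. It is empty when $k=n$. For an integer $s$, let
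$$F_\tau(s)=4^{-s}\inf\{F(\mathbf d):\ \mathbf d\in\mathcal D\text{ has tail }\tau\text{ and }d_k=2^{-s}\},$$
where $\inf\emptyset=\infty$. We say that $F$ satisfies the Kraft condition if
$$\sum_{s\in\mathbb Z}e^{-F_\tau(s)}\le1\quad\text{for every tail }\tau.\tag{K}$$

Condition (K) can be read as a forecast. Given the larger gaps $\tau$, there is a distribution $\pi_\tau$ for the scale $s$ of the next gap $d_k$, and $F$ is large enough to pay $d_k^{-2}\log(1/\pi_\tau(s))$.

**Problem (Attainable bounds).** Given $F$, determine
$$R_\delta(F)=\inf_{\mathcal A}\ \sup_{\mathcal I}\ \frac{\mathbb E_{\mathcal I}[N]}{F(\mathbf d(\mathcal I))},$$
where $\mathcal A$ ranges over $\delta$-correct algorithms and $\mathcal I$ over SST instances.

### 1.3 Main results

First, we solve this problem for regular functions. Let
$$\kappa_\delta(F)=\inf\{\kappa>0:\ \kappa F\ge\Psi_\delta\text{ on }\mathcal D,\text{ and }\kappa F\text{ satisfies (K)}\}.$$

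**Theorem 1 (Attainable bounds under SST).** *There are absolute constants $c,C>0$ such that, for all $n\ge2$, all $\delta\le1/12$, and every $\rho$-regular $F$,*
$$c\,\kappa_\delta(F)\le R_\delta(F)\le C\rho^5\,\kappa_\delta(F).$$
*The lower bound also holds for algorithms that are $\delta$-correct only on SST instances.*

Second, we obtain an explicit improvement of Eq. (1). With $d_{n+1}=1$, one algorithm ranks every SST instance with

$$O\Big(\sum_{k=1}^n d_k^{-2}\log\frac k\delta+\max_{2\le k\le n}d_k^{-2}\,\ell\Big(\frac{d_{k+1}}{d_k}\Big)\Big)\tag{2}$$

comparisons in expectation (Corollary 10).

Third, under A1–A3 alone, the same algorithm uses $O(\Psi_\delta+d_1^{-2}\ell(1/d_1))$ comparisons in expectation. On each fixed instance its expected cost is $T^*\log(1/\delta)+O_{\mathcal I}(\log\log(1/\delta))$ as $\delta\to0$. No $\delta$-correct algorithm has a smaller leading constant (Theorem 9 and Proposition 4).

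## 2 Related works

The authors of [6] proved that $\Theta(n\Delta^{-2}\log(n/\delta))$ comparisons are needed in the worst case when all gaps are at least a known $\Delta$. Sharp constants for a fixed noise level are given in [8]. In contrast, our gaps are unequal and unknown.

The closest work is [12]. Besides Eq. (1), it gives a lower bound whose non-iterated part is $\min\{\sum_k d_k^{-2}\log(1/x_k):\sum_k x_k\le\delta\}$ under SST. This quantity has the order of $\Psi_\delta$ (see the proof of Proposition 3, and take $x_k=\delta/(2k^2)$). The two bounds in [12] are matched only under restrictions on $\delta$ or on the spread of the gaps. Its conference version also has the lower-bound term $\sum_i\Delta_i^{-2}\log\log\Delta_i^{-1}$, which the revised version asserts only outside an exceptional set of gaps. Section 5 shows that this term cannot hold at all profiles.

Without SST, the authors of [11] bound the cost, up to logarithms, by $n\sum_l g_l^{-2}$. That bound can be better than ours when non-adjacent pairs have very small gaps. Optimal leading constants for top-$k$ selection under latent utility models are obtained in [7].

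Another line of research concerns best-arm identification. The iterated logarithm for a single unknown gap goes back to [5], and the authors of [2] showed that it is needed at almost all scales. The gap-entropy conjecture [3, 4], recently proved in [1, 14], states that one algorithm matches the instance-wise optimum up to an additive iterated-logarithm term for the smallest gap. Our bound under A1–A3 has that form. Eq. (2) and Theorem 1 go further for ranking, since they determine how far the additive term can be reduced.

We use several known ideas:

- The random walk on an interval tree is from [6], and trying diminishing guesses of the gap is from [12].
- Disjoint windows of stopping times are used in [2, 4]. Kraft-type inequalities over the gap groups of one bandit instance appear in [1, 14].
- Guessing and then verifying follows [9], with mixture tests as in [13] and parallel copies as in [2].

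## 3 Lower bound analysis

Complete proofs of all results are in Appendix A.

### 3.1 Generic lower bound for unknown gaps

**Theorem 2 (Kraft lower bound).** *Let $\delta\le1/12$, and let an algorithm be $\delta$-correct on SST instances. Then the function $\mathbf d\mapsto5\cdot10^4\,\mathbb E_{\mathcal I(\mathbf d)}[N]$ satisfies (K).*

*Proof sketch.* Fix a tail and make the $k$ hardest items exactly tied. An algorithm that is fast when $d_k=2^{-s}$ must, with noticeable probability, stop near time $4^s$ in the tied environment too. These probabilities cannot be large for many $s$.

### 3.2 Model-specific and instance-wise lower bounds

The next two bounds are essentially known [10, 12]. We prove them in the form needed here. In the multinomial logit (MNL) model, items have scores $\theta_i>0$, and a comparison over a set $S$ returns $i$ with probability $\theta_i/\sum_{j\in S}\theta_j$.

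**Proposition 3 (Entropy lower bound).** *Let $\delta\le1/12$. Suppose that either (a) $\mathcal I$ satisfies SST and STI and all $\Delta_{i,j}\le1/4$, or (b) $\mathcal I$ is an MNL instance with all $\Delta_i\le1/4$, and comparisons over arbitrary sets are allowed. If an algorithm is $\delta$-correct on all relabelings of $\mathcal I$, then $\mathbb E[N]$, averaged over the relabelings, is $\Omega(\Psi_\delta(\mathbf d))$.*

**Proposition 4 (Leading constant).** *For $\delta<1/2$, every $\delta$-correct algorithm has $\mathbb E[N]\ge T^*\log(1/(2.4\delta))$ on every instance.*

## 4 Algorithms and the upper bounds

Our algorithm removes items in rounds, from easy to hard. A round has two parts. The first finds the next scale at which some unresolved pair can be separated. The second removes every item that is easy at that scale.

The first part needs high confidence for only one pair, so the forecast cost is not multiplied by the number of items. Each round also uses up a distinct pair of the remaining items. We can therefore allocate the error probability by the number of remaining items, with no dependence on the round number.

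**Subroutine 1: Three-Way-Comparison, TWC$(i,j,\epsilon,\eta)$.** Compare $i$ and $j$ a total of $\lceil8\epsilon^{-2}\log(2/\eta)\rceil$ times, and let $\hat p$ be the fraction won by $i$. Return $i$ if $\hat p>1/2+\epsilon/2$, return $j$ if $\hat p<1/2-\epsilon/2$, and return *tie* otherwise.

Call the test *accurate* if $|\hat p-p_{i,j}|<\epsilon/4$. Hoeffding's inequality gives the following lemma.

**Lemma 5 (Theoretical performance of TWC).** *A test is accurate with probability at least $1-\eta$. If an accurate test returns a tie, then $\Delta_{i,j}<\epsilon$. If it returns an item, then that item is the preferred one and $\Delta_{i,j}>\epsilon/4$.*

The next subroutine either locates an item in a list or finds a list item that is hard to separate from it. We add artificial items $\pm\infty$ at the ends of the list. Tests against them are free and return the right winner.

Given a list $S$ with $|S|<m$, take a binary search tree of depth at most $h=\lceil\log_2m\rceil$ whose leaves are the $|S|+1$ intervals between consecutive items. Each branching node has an interval and a splitting item. Below each leaf, attach an infinite path whose nodes carry the interval of that leaf.

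**Subroutine 2: Locate-or-Tie, LOT$(u,S,\epsilon,m,\eta)$.** Put $\beta=\eta^{1/m}/288$. Start at the root with an empty list $J$.

1. Repeat $2h$ times. Run TWC$(u,v,\epsilon/4,\beta)$ for both endpoints $v$ of the current interval, and for the splitting item if there is one.
   - If some test ties, append one such $v$ to $J$ and stay.
   - Otherwise, if the tests place $u$ outside the interval, move to the parent.
   - Otherwise, move to the child indicated by the splitting item, or to the only child.
2. If $|J|\ge h/2$, draw a uniformly random entry $v$ of $J$ and run TWC$(u,v,\epsilon,\eta/(16m))$. Return *tie with $v$* if it ties, and *fail* otherwise.
3. If $|J|<h/2$ and the current node branches, return *fail*. If it does not branch, run TWC$(u,v,\epsilon,\eta/(16m))$ for both endpoints $v$. Return *tie with $v$* if one ties, the interval if both place $u$ inside it, and *fail* otherwise.

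We call the tests in Steps 2 and 3 *final tests*.

**Subroutine 3: SPLIT$(A,\epsilon,\eta)$.** Put $m=|A|$, and let $S,U,P$ be empty. To *locate* $u$ means to call LOT$(u,S,\epsilon,m,\eta)$ until it does not fail. Whenever LOT returns an interval, record an arc from its upper endpoint to $u$ and an arc from $u$ to its lower endpoint, omitting artificial items. Give up if more than $4m$ calls of LOT are required.

1. Locate each $u\in A$ in turn. If the answer is an interval, insert $u$ there. If it is a tie with $v$, delete $v$ from $S$, add $u$ and $v$ to $U$, and add $\{u,v\}$ to $P$.
2. For each $u\in U$, locate $u$ repeatedly until the answer is an interval, but do not insert it. After each tie with an item $v$, delete $v$ from $S$ and add $\{u,v\}$ to $P$.
3. Return $P$ and $A'=A\setminus S$.

**Lemma 6 (Theoretical performance of SPLIT).** *Let $m\ge2$ and $\epsilon,\eta\le1/2$. SPLIT uses $O(\epsilon^{-2}m\log(m/\eta))$ comparisons. With probability at least $1-\eta$, it does not give up and:*

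- *(a) $A'$ is the union of the pairs in $P$, $|P|\le|A'|$, and every pair in $P$ has gap below $\epsilon$;*
- *(b) every recorded arc $i\to j$ has $i\succ j$ and $\Delta_{i,j}>\epsilon/4$;*
- *(c) each item of $A\setminus A'$ is joined to each other item of $A$ by a directed path of recorded arcs.*

The pairs in $P$ are then used to find the next scale. The search takes a forecast $\pi$, which is a nonzero measure on $\mathbb Z$ of mass at most one.

**Subroutine 4: SCALE$(P,\epsilon,\eta,\pi)$.** Here $\epsilon$ is a power of two. Put $\bar\pi(s)=\frac13\sum_{s'}2^{-|s-s'|}\pi(s')$. For $s=\log_2(1/\epsilon)+1,\ \log_2(1/\epsilon)+2,\dots$:

1. Run TWC$(i,j,2^{-s},\eta/(2|P|))$ on every pair in $P$.
2. If some pair does not tie, choose one such pair and run TWC$(i,j,2^{-s-2},\eta\bar\pi(s)/2)$. If this test does not tie, return $\epsilon'=2^{-s-4}$ and the *charge* $a=4^s\log(3/\bar\pi(s))$.

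**Lemma 7 (Theoretical performance of SCALE).** *Let $\eta\le1/2$, and suppose that the largest gap $D$ of a pair in $P$ is below $\epsilon$. With probability at least $1-\eta$, SCALE returns at some stage $s$, and:*

- *(a) $D/32<\epsilon'<D$;*
- *(b) $4^s\le a\le4^{s'}\log(9/\pi(s'))$ for $s'=s$ and for every $s'$ with $2^{-s'}\le D$;*
- *(c) it uses $O(\epsilon'^{-2}|P|\log(2|P|/\eta)+a)$ comparisons.*

Now fix a function $G$ that satisfies (K). Let $\omega(j)=1/(3(1+|j|)^2)$, whose sum over $\mathbb Z$ is below one.

**Algorithm 1: Peeling-Ranking, PR$(G,\delta)$.** Set $A_1=[n]$ and $\epsilon_1=1/4$. In round $t=1,2,\dots$, put $m_t=|A_t|$ and $\eta_t=\delta/m_t^4$, and do the following.

1. If $t\ge2$, give each item that left in a round $t'<t$ the estimate $\epsilon_{t'}$, and let $\tau_t$ be the sorted list of these estimates. Let $b_t$ be the least integer $b\ge0$ such that $4^b$ is at least every earlier charge. Set
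$$\pi_t(s)=\tfrac13\big[e^{-G_{\tau_t}(s)}+\omega(s-b_t)+\omega(s)\big],\qquad(\epsilon_t,a_t)=\text{SCALE}(P_t,\epsilon_{t-1},\eta_t,\pi_t).$$
2. Set $(P_{t+1},A_{t+1})=\text{SPLIT}(A_t,\epsilon_t,\eta_t)$. The items of $A_t\setminus A_{t+1}$ *leave*.
3. If $A_{t+1}$ is empty, return the ranking determined by the recorded arcs. For its $l$-th consecutive pair, also return the *margin* $\xi_l=\epsilon_{t'}/4$, where $t'$ is the first round in which one of the two items left.

If SPLIT gives up, or the arcs determine no ranking, PR returns an arbitrary ranking with all margins $1/16$.

The three parts of $\pi_t$ have different purposes. The first follows $G$. The second makes scales below the largest earlier charge cheap, which turns a sum of charges into a maximum. The third protects against instances that violate SST.

For a $\rho$-regular $G$, define
$$\Lambda=\begin{cases}\min\{d_1^{-2}\ell(1/d_1),\ \rho^5G(\mathbf d)\}&\text{if the instance satisfies SST},\\ d_1^{-2}\ell(1/d_1)&\text{otherwise.}\end{cases}$$

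**Theorem 8 (Theoretical performance of PR).** *Let $G$ be $\rho$-regular and satisfy (K), and let $\delta<1/2$. On every instance, with probability at least $1-\delta$, PR returns the true ranking after $O(\Psi_\delta(\mathbf d)+\Lambda)$ comparisons, with margins satisfying $\xi_l<g_l$ and $\sum_l\xi_l^{-2}=O(\sum_kd_k^{-2})$.*

To bound the expectation and obtain the right leading constant, we run PR at moderate confidence and verify its answer.

**Algorithm 2: Verified-Peeling-Ranking, VPR$(G,\delta)$.** Put $L=\lceil\log(1/\delta)\rceil+2$. Run independent copies $\nu=1,2,\dots$ of the procedure below. Copy $\nu$ makes its $k$-th comparison at time $kL^{\nu-1}$. Stop as soon as a copy accepts.

1. Run PR$(G,L^{-2})$ to get a ranking and margins.
2. For each consecutive pair $l$, make fresh comparisons, counting the wins $w$ and losses $w'$ of the item ranked higher. Continue until some integer $j\ge1$ with $q_j=1/2+j\xi_l/L<1$ satisfies
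$$(2q_j)^w(2-2q_j)^{w'}\ge j(j+1)2^\nu/\delta.$$
3. Accept the ranking.

**Theorem 9 (Theoretical performance of VPR).** *Under the assumptions of Theorem 8, VPR is $\delta$-correct, and on every instance*
$$\mathbb E[N]\le T^*\log(1/\delta)+O\big(\Psi_{1/L}(\mathbf d)+\Lambda\big)=O\big(\Psi_\delta(\mathbf d)+\Lambda\big).$$

Theorem 1 follows from Theorem 2, Proposition 3, and Theorem 9.

## 5 Discussions

**Corollary 10.** *Let $\delta\le1/12$.*

- *(a) One $\delta$-correct algorithm attains Eq. (2) in expectation on all SST instances.*
- *(b) For each $\mathbf d^0\in\mathcal D$, some $\delta$-correct algorithm uses $O(\Psi_\delta(\mathbf d^0))$ comparisons in expectation on all SST instances with profile $\mathbf d^0$. However, $R_\delta(\Psi_\delta)=\infty$.*
- *(c) Fix $\mathbf d\in\mathcal D$ and $k\ge2$ with $d_k$ a power of two. Let $\mathbf d^j$ be obtained by multiplying $d_1,\dots,d_k$ by $2^{-j}$. For every $\delta$-correct algorithm, the expected cost on $\mathcal I(\mathbf d^j)$ is at least an absolute constant times the expression in Eq. (2), for a set of $j$ of density one.*

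**Remark.** (i) Suppose that all gaps equal $\Delta$. Eq. (2) becomes $O(\Delta^{-2}(n\log(n/\delta)+\log\log\Delta^{-1}))$. As $\Delta\to0$, this is smaller than $\sum_i\Delta_i^{-2}\log\log\Delta_i^{-1}$ by a factor of order $n$.

(ii) Suppose that $d_k=2^{k-n-2}$ for $k\ge2$. Eq. (2) becomes $O(4^n\log(1/\delta))$, which is optimal. Eq. (1) has order $4^n\log(n/\delta)$, and so does any bound consisting of $\Psi_\delta$ plus $d_1^{-2}\log\log d_1^{-1}$.

(iii) If $d_{k+1}/d_k\le e^{k/\delta}$ for all $2\le k\le n$, then Eq. (2) is $O(\Psi_\delta)$. For the instances in Proposition 3 with such profiles, VPR is optimal up to a constant factor after averaging over labels. In the MNL case this holds even against algorithms that use listwise comparisons.

## 6 Conclusion

Under SST, the entropy bound and the Kraft inequalities are the only obstructions to a regular bound in terms of the gap profile. This characterization does not cover irregular bounds, or bounds that use more of the comparison matrix than its profile. Without SST, our upper bound improves Eq. (1) and has the optimal leading constant, but we do not claim that it is optimal at moderate confidence.

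## Appendix A: Proofs

We use the change-of-measure inequality [10, Lemma 1]. Run an algorithm in two environments $\mathbb P$ and $\mathbb Q$, with $\mathbb E_{\mathbb P}[N]<\infty$. Let $\mathcal K$ be the sum, over the comparisons made, of the relative entropy between the outcome laws under $\mathbb P$ and $\mathbb Q$. For any event $E$ determined by a finished run,
$$\mathbb E_{\mathbb P}[\mathcal K]\ge\mathrm{kl}(\mathbb P(E),\mathbb Q(E)).\tag{3}$$
This is the chain rule followed by data processing, so the algorithm need not stop under $\mathbb Q$. We also use
$$2(x-y)^2\le\mathrm{kl}(x,y)\le\frac{(x-y)^2}{y(1-y)},\qquad\mathrm{kl}(x,y)\ge x\log\frac1y-\log2.$$

### A.1 Proof of Theorem 2

Fix $k$ and a tail $\tau$. For each $s$ for which it is possible, choose any profile with tail $\tau$ and $d_k=2^{-s}$. Let $\mathbb P_s$ be the law on its canonical instance, and put $u_s=4^{-s}\mathbb E_s[N]$. Discard those $s$ with $u_s=\infty$.

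Let $\mathbb Q$ be the environment in which $p_{i,j}=1/2$ for $i<j\le k$ and $p_{i,j}=1/2+d_j$ for $i<j$ with $j>k$. It does not depend on $s$.

*Step 1: The algorithm rarely stops early.* Exchanging labels 1 and 2 gives an SST instance with a different ranking, and changes only $p_{1,2}$. The relative entropy per comparison is at most $\frac{64}3 4^{-s}$. Apply Eq. (3) to the algorithm cut off after $4^s/700$ comparisons. The probability of any event of this truncated run changes by at most $\sqrt{64/4200}<1/8$.

Hence, under $\mathbb P_s$, the algorithm returns the true ranking by that time with probability at most $\delta+1/8$. It returns a wrong ranking with probability at most $\delta$. Therefore
$$\mathbb P_s(N\le4^s/700)\le2\delta+1/8\le7/24.$$

*Step 2: Transfer to $\mathbb Q$.* By Step 1 and Markov's inequality, the event
$$E_s=\{4^s/700<N\le5u_s4^s\}$$
has $\mathbb P_s(E_s)\ge1-7/24-1/5>1/2$. In particular, $u_s>1/3500$.

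The relative entropy per comparison between $\mathbb P_s$ and $\mathbb Q$ is at most $4\cdot4^{-s}$. So Eq. (3) gives $4u_s\ge\frac12\log(1/\mathbb Q(E_s))-\log2$, that is,
$$\mathbb Q(E_s)\ge\tfrac14e^{-8u_s}.$$

*Step 3: Counting.* Let $x\ge1$. Among the $s$ with $u_s\le x$, any value of $N$ belongs to at most $1+\log_4(3500x)\le7x$ of the events $E_s$. Thus there are at most $28xe^{8x}\le e^{12x}$ such $s$, and
$$\sum_se^{-13\lceil u_s\rceil}\le\sum_{x=1}^\infty e^{12x-13x}<1.$$
Finally, $13\lceil u_s\rceil\le13\cdot3501\,u_s\le5\cdot10^4u_s$. The profiles were chosen arbitrarily and separately for each $s$, so we may pass to the infima in (K). ∎

### A.2 Proof of Proposition 3

Assume that the average cost is finite. Identify a labeling $\sigma$ with its true ranking, and let $\sigma^l$ exchange positions $l$ and $l+1$. Consider only those $l$ with $g_l\le1/4$. We first define counts $W_l$ with $\sum_lW_l\le4N$ such that the expected total relative entropy from $\sigma$ to $\sigma^l$ is at most $64g_l^2\,\mathbb E_\sigma[W_l]$.

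In case (a), let $W_l$ count the comparisons involving either of the two items. By SST and STI, the exchange changes each such winning probability by at most $2g_l$. All probabilities lie in $[1/4,3/4]$, so each of these comparisons contributes at most $\frac{64}3g_l^2$. The others contribute nothing.

In case (b), let $W_l$ count the comparisons won by either item. Let $f(i)$ be the change in $\log\theta_i$ under the exchange. It vanishes outside the two items, and $|f|\le\min\{\log3,\,8g_l\}$. With expectations over the winner of one comparison, its relative entropy is
$$\log\mathbb E[e^f]-\mathbb E[f]\le\mathbb E[e^f-1-f]\le\mathbb E[f^2]\le64g_l^2\Pr(\text{one of the two items wins}).$$

Now average over a uniform $\sigma$, writing $\bar{\mathbb E}$ for the resulting expectation. Let $x_l$ be the average of $\mathbb P_\sigma(\text{output}=\sigma^l)$. Then $\sum_lx_l\le\delta$. Since $\sigma\mapsto\sigma^l$ is an involution, $x_l$ is also the average of $\mathbb P_{\sigma^l}(\text{output}=\sigma)$. Eq. (3) and the convexity of $\mathrm{kl}$ give
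$$64g_l^2\,\bar{\mathbb E}[W_l]\ge(1-\delta)\log(1/x_l)-\log2\ge\tfrac12\log(1/x_l).$$

The $j$-th largest $x_l$ is at most $\delta/j$. If $g_{(j)}$ is the $j$-th smallest of the gaps considered, the rearrangement inequality yields
$$\bar{\mathbb E}[N]\ge\frac1{512}\sum_jg_{(j)}^{-2}\log(j/\delta).$$
Every $\Delta_i$ equals one of these gaps, and each adjacent pair serves at most two items. Hence $d_k\ge g_{(\lceil k/2\rceil)}$, and the last sum is at least $\Psi_\delta/4$. ∎

### A.3 Proof of Proposition 4

Assume $\mathbb E[N]<\infty$. Changing only $p_{r_l,r_{l+1}}$ to $1/2-\zeta$ gives an instance with a different ranking. Let $N_l$ count the comparisons of this pair. By Eq. (3),
$$\mathbb E[N_l]\,\mathrm{kl}(1/2+g_l,\,1/2-\zeta)\ge\mathrm{kl}(1-\delta,\delta)\ge\log\frac1{2.4\delta},$$
where the last inequality is from [10]. Let $\zeta\downarrow0$ and sum over $l$. ∎

### A.4 Proof of Lemma 6

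*Cost.* A call of LOT uses at most $6h$ tests of cost $O(\epsilon^{-2}(1+m^{-1}\log(1/\eta)))$ and at most two final tests. Since $h=O(\log m)$ and $h\le m$, the call costs $O(\epsilon^{-2}\log(m/\eta))$. There are at most $4m$ calls.

*One call of LOT.* Let $Z$ be the number of steps of the walk that contain an inaccurate test. Given the past, $\mathbb E[Z]\le6h\beta$. Say that the call is *misled* in either of two cases:

- $|J|\ge h/2$, and the drawn entry came from a step with an inaccurate test;
- $|J|<h/2$ and $Z>h/4$.

Given the past, the call is misled with probability at most
$$\frac{\mathbb E[Z]}{h/2}+\frac{\mathbb E[Z]}{h/4}\le36\beta=\frac{\eta^{1/m}}8.$$

We claim that the call does not fail if $S$ is correctly sorted, the call is not misled, and its final tests are accurate.

If $|J|\ge h/2$, the drawn item has $\Delta_{u,v}<\epsilon/4$. By Lemma 5, the final test ties.

Suppose $|J|<h/2$. The nodes whose intervals contain $u$ form an infinite path from the root. Let $z$ be its node at depth $2h$. An accurate step without a tie reduces the distance to $z$ by one, an accurate step with a tie preserves it, and an inaccurate step increases it by at most one. More than $5h/4$ steps are of the first kind, and at most $h/4$ are of the last. So the final distance is below $h$. The walk therefore ends on the path attached to the correct leaf. Accurate final tests then return a tie or that interval, which proves the claim.

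*All calls.* With probability at least $1-\eta/2$, all of the at most $8m$ final tests are accurate. The probability that $2m$ calls are misled is at most
$$\binom{4m}{2m}\Big(\frac{\eta^{1/m}}8\Big)^{2m}\le4^{-m}\eta^2\le\eta/2.$$
Assume that the final tests are accurate and that fewer than $2m$ calls are misled. By Lemma 5, $S$ stays correctly sorted, (b) holds, and all pairs in $P$ have gap below $\epsilon$.

Step 1 of SPLIT needs $m$ calls that do not fail. Step 2 needs one for each item of $U$ and one for each deletion, so at most $m$ in total. By the claim, fewer than $2m$ calls fail. Hence SPLIT finishes within $4m$ calls.

An item lies outside the final $S$ exactly when it belongs to a pair in $P$. Each pair comes with the deletion of a different item. This proves (a).

Any two items of $S$ are always joined by a directed path, since insertions and deletions both preserve this property. This covers the items of the final $S$ together with those deleted in Step 2. When an item of $U$ receives an interval in Step 2, it becomes joined to every item of the current $S$, which contains the final $S$. This proves (c). ∎

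### A.5 Proof of Lemma 7

The measure $\bar\pi$ has mass at most one, and it satisfies $\bar\pi(s)\ge\pi(s)/3$ and $\bar\pi(s+1)\le2\bar\pi(s)$. Put $\lambda(s)=\log(3/\bar\pi(s))\ge\log3$. Then
$$4^{s+1}\lambda(s+1)\ge4\Big(1-\frac{\log2}{\log3}\Big)4^s\lambda(s)\ge1.4\cdot4^s\lambda(s).\tag{4}$$

Let $s_D$ be the least integer with $2^{-s_D}\le D$. It is one of the stages because $D<\epsilon$. With probability at least $1-\eta$, all tests made in Step 2 are accurate, and so are the tests in Step 1 of stage $s_D$. Assume this event.

If stage $s_D$ is reached, the pair with gap $D$ does not tie. The chosen pair has gap above $2^{-s_D-2}$, so it does not tie in Step 2 either. Thus SCALE returns at a stage $s\le s_D$, and $\epsilon'\ge2^{-s_D-4}>D/32$. The test that caused the return shows that $D>2^{-s-4}=\epsilon'$. This proves (a).

Every $s'$ in (b) satisfies $s'\ge s$, so (b) follows from Eq. (4) and $\bar\pi\ge\pi/3$.

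A stage $s''$ costs $O(4^{s''}(|P|\log(2|P|/\eta)+\lambda(s'')))$. By Eq. (4), these costs sum geometrically, which proves (c). ∎

### A.6 Proof of Theorem 8

For $t\ge2$, let $D_t$ be the largest gap of a pair in $P_t$, and let $s_t$ be the stage at which SCALE returns. By construction, $\epsilon_t=2^{-s_t-4}\le\epsilon_{t-1}/32$. Each $\pi_t$ has mass at most one, by (K).

*Step 1: Error probability.* Call an invocation of SPLIT or SCALE *good* if the conclusions of its lemma hold. As long as all earlier invocations are good, we have
$$D_{t+1}<\epsilon_t<D_t\qquad(t\ge2),$$
and $D_2<\epsilon_1$. So the hypotheses of both lemmas hold, and the $D_t$ are distinct.

Each $D_t$ is the gap of a pair inside $A_t$, and the sets $A_t$ are nested. Therefore at most $\binom m2$ rounds $t\ge2$ have $m_t=m$. On every run, the error parameters of the invocations whose predecessors are all good sum to at most
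$$\frac\delta{16}+\sum_{m\ge2}2\binom m2\frac\delta{m^4}<\delta.$$
Summing the conditional probabilities of being the first bad invocation, we find that all invocations are good with probability at least $1-\delta$. Assume this from now on.

*Step 2: Correctness and margins.* For $t\ge2$, every $u\in A_t$ belongs to a pair in $P_t$. Hence
$$\Delta_u\le D_t<\min\{32\epsilon_t,\ \epsilon_{t-1}\}.\tag{5}$$
Together with $\epsilon_1=1/4$, this gives $d_{m_t}\le32\epsilon_t$ for all $t$. Since $\epsilon_t$ decreases geometrically, PR stops.

For any two items, apply Lemma 6(c) in the first round $t$ in which one of them leaves. They are joined by a path of correct arcs, so the output is the true ranking. If they are adjacent, that path is a single arc, and Lemma 6(b) gives $g_l>\epsilon_t/4=\xi_l$. Also $r_l\in A_t$, so $\xi_l\ge\min\{\Delta_{r_l},1/4\}/128$. This proves both claims about the margins.

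*Step 3: The cost apart from the charges.* Round $t$ costs $O(\epsilon_t^{-2}m_t\log(m_t/\delta)+a_t)$, where $a_1=0$. Since $m!\ge m^{m/2}$, we have $m\log(m/\delta)\le2\sum_{k\le m}\log(k/\delta)$. If $m_t\ge k$, then $\epsilon_t\ge d_k/32$. Thus
$$\sum_t\epsilon_t^{-2}m_t\log\frac{m_t}\delta\le2\sum_k\log\frac k\delta\sum_{t:\,m_t\ge k}\epsilon_t^{-2}=O(\Psi_\delta).$$

*Step 4: The charges on a general instance.* Lemma 7(b) and $\pi_t(s)\ge\omega(s)/3$ give $a_t\le4^{s_t}\log(81(1+s_t)^2)$. The $s_t$ are distinct positive integers with $2^{s_t}\le2/d_1$. Hence $\sum_ta_t=O(d_1^{-2}\ell(1/d_1))$.

*Step 5: One charge under SST.* Suppose that $u$ leaves in round $t'$. By Step 2, its gaps to its neighbors exceed $\epsilon_{t'}/4$, so SST gives $\Delta_u>\epsilon_{t'}/4$. Together with Eq. (5) and $\epsilon_1=1/4$, this shows that the estimate $\epsilon_{t'}$ is within a factor 32 of $\min\{\Delta_u,1/4\}$.

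Fix $t\ge2$ and put $m=m_t$. Assign to each item that has left its estimate, and to each item of $A_t$ its true gap. By Eq. (5), the $n-m$ largest assigned values form $\tau_t$. Sorting preserves coordinatewise multiplicative bounds. Hence the entries of $\tau_t$ are within a factor 32 of $d_{m+1},\dots,d_n$, respectively.

Choose $s^*$ with $2^{-s^*}\le d_m<2^{1-s^*}$. Define $\mathbf d'$ to have tail $\tau_t$ and $d'_j=\min\{d_j,2^{-s^*}\}$ for $j\le m$. Since
$$2^{-s^*}\le d_m\le D_t<\epsilon_{t-1},$$
we have $\mathbf d'\in\mathcal D$ and $d_m'=2^{-s^*}$.

Every coordinate of $\mathbf d'$ is within a factor 32 of that of $\mathbf d$. Geometric interpolation in five steps stays inside $\mathcal D$, so $G(\mathbf d')\le\rho^5G(\mathbf d)$. Lemma 7(b) with $s'=s^*$ now gives
$$a_t\le4^{s^*}\big(\log27+G_{\tau_t}(s^*)\big)\le4d_1^{-2}\log27+\rho^5G(\mathbf d)=:M.$$

*Step 6: All charges under SST.* If $s_t>b_t$, then $a_t\ge4^{b_t+1}$, which is at least four times every earlier charge. The charges of these rounds therefore sum to at most $4M/3$.

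In the other rounds, $s_t\le b_t\le b:=\lceil\log_4M\rceil$. Using $\pi_t(s)\ge\omega(s-b_t)/3$ in Lemma 7(b), we get
$$a_t\le4^{s_t}\log\big(81(1+b-s_t)^2\big).$$
The $s_t$ are distinct, so these charges sum to at most
$$4^b\sum_{j\ge0}4^{-j}\log\big(81(1+j)^2\big)=O(M).$$
Finally, $M=O(\Psi_\delta+\rho^5G(\mathbf d))$. Steps 3, 4, and 6 give the stated cost. ∎

### A.7 Proof of Theorem 9

*Error probability.* A wrong ranking has a consecutive pair whose higher item wins with probability $p<1/2$. For each $q_j$, the product in Step 2 of VPR is then a nonnegative supermartingale, because each factor has mean $1+(2p-1)(2q_j-1)\le1$. By Ville's inequality, copy $\nu$ accepts a wrong ranking with probability at most
$$\sum_{j\ge1}\frac{\delta2^{-\nu}}{j(j+1)}=\delta2^{-\nu}.$$
The sum over copies is at most $\delta$. The finite expectation proved below shows that VPR stops almost surely.

*Cost of one copy.* Call a copy *good* if its run of PR satisfies the conclusions of Theorem 8. Consider pair $l$ in a good copy, and write $g=g_l$, $\xi=\xi_l<g$, and $p=1/2+g$. Take $j=\lceil gL/\xi\rceil-1\ge1$. Then
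$$(1-1/L)g\le q_j-1/2<g.$$

The function $\mu(q)=p\log(2q)+(1-p)\log(2-2q)$ is concave on $[1/2,p]$. It vanishes at $1/2$ and equals $\mathrm{kl}(p,1/2)$ at $p$. Hence $\mu(q_j)\ge(1-1/L)\,\mathrm{kl}(p,1/2)$.

The logarithm of the $j$-th product is a random walk with drift $\mu(q_j)$ and increments at most $\log2$. Also $j(j+1)\le2(gL/\xi)^2$. By Wald's identity, the expected number of comparisons of this pair is at most
$$\frac L{L-1}\cdot\frac{\log(1/\delta)+(\nu+2)\log2+2\log(gL/\xi)}{\mathrm{kl}(p,1/2)}\le\frac{\log(1/\delta)}{\mathrm{kl}(p,1/2)}+O(\nu\xi^{-2}\log L).$$
Here we used $\log(1/\delta)\le L-1$, $\mathrm{kl}(p,1/2)\ge2g^2$, and $g^{-2}\log(g/\xi)\le\xi^{-2}$.

Now sum over $l$, add the cost of PR, and use $\Psi_{L^{-2}}\le2\Psi_{1/L}$. Given that it is good, copy $\nu$ accepts after an expected number of comparisons at most
$$T^*\log(1/\delta)+\nu Y,\qquad\text{where }Y=O(\Psi_{1/L}+\Lambda).$$

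*Total cost.* Imagine that every copy runs indefinitely on its own samples. The first good copy has index $\nu$ with probability at most $L^{-2(\nu-1)}$. If that copy makes $N_\nu$ comparisons, then all copies together make at most $\frac L{L-1}L^{\nu-1}N_\nu$ by the time it accepts. By independence of the copies,
$$\mathbb E[N]\le\frac L{L-1}\sum_{\nu\ge1}L^{-(\nu-1)}\big(T^*\log(1/\delta)+\nu Y\big)=\Big(\frac L{L-1}\Big)^2T^*\log\frac1\delta+O(Y).$$

The first term exceeds $T^*\log(1/\delta)$ by at most $3T^*$, and $T^*\le\frac12\sum_kd_k^{-2}$. This proves the first bound. The second follows from the same bound on $T^*$ and from $L\le2/\delta$. ∎

### A.8 Proof of Theorem 1

Suppose that an algorithm is $\delta$-correct on SST instances and has expected cost at most $RF$ on all of them. Proposition 3(a), applied to the relabelings of $\mathcal I(\mathbf d)$, gives $RF=\Omega(\Psi_\delta)$ on $\mathcal D$. By Theorem 2, the function $5\cdot10^4RF$ satisfies (K). Thus $\kappa_\delta(F)=O(R)$.

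Conversely, let $\kappa>\kappa_\delta(F)$. Then $G=\kappa F$ is $\rho$-regular, satisfies (K), and dominates $\Psi_\delta$. By Theorem 9, VPR$(G,\delta)$ has expected cost $O(\rho^5\kappa F)$ on every SST instance. ∎

### A.9 Proof of Corollary 10

(a) Take $G(\mathbf d)=2\max_{2\le k\le n}d_k^{-2}\ell(d_{k+1}/d_k)$. It is 6-regular, since $\ell(4x)\le\frac32\ell(x)$. For a fixed tail, list the $s$ with $2^{-s}\le d_{k+1}$ in increasing order, indexed by $j=0,1,\dots$. The $j$-th one has $G_\tau(s)\ge2\log(e+j\log2)$. Hence
$$\sum_se^{-G_\tau(s)}\le\sum_{j\ge0}(e+j\log2)^{-2}\le e^{-2}+\frac1{e\log2}<1.$$
Apply Theorem 9.

(b) Take $G(\mathbf d)=\Psi_\delta(\mathbf d^0)\,8^{\max_k|\log_2(d_k/d_k^0)|}$, which is 8-regular. For a tail of length $n-k$, put $s_0=\log_2(1/d_k^0)$. Since $\Psi_\delta(\mathbf d^0)\ge3\cdot4^{s_0}$, we have $G_\tau(s)\ge3\cdot2^{|s-s_0|}$. So (K) holds, and Theorem 9 gives the first claim.

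For $F=\Psi_\delta$ and the empty tail, $F_\tau(s)$ is the same finite number for all $s\ge2$. No multiple of $F$ satisfies (K), and Theorem 1 gives $R_\delta(\Psi_\delta)=\infty$.

(c) All the profiles $\mathbf d^j$ have the same tail. Let $K\ge2$. By Theorem 2, at most $\sqrt K$ values of $j$ have expected cost below $10^{-5}\,4^jd_k^{-2}\log K$, because each such value contributes more than $K^{-1/2}$ to the sum in (K). As $j\to\infty$, the expression in Eq. (2) at $\mathbf d^j$ equals $(1+o(1))\,4^jd_k^{-2}\log j$. The claim follows by considering $j\le K$ and letting $K\to\infty$. ∎
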